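# HOW MANY GRID SAMPLES DETERMINE A SUM OF CHIRPS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite–rate–of–innovation (FRI) theory recovers $K$ impulses from about $2K$ samples in a known Special Affine Fourier Transform (SAFT) domain. If each impulse passes through its own unknown SAFT, the data become a sum of $K$ chirps with unrelated, possibly complex, rates. We ask how many samples on a uniform grid determine every such sequence and, more generally, every sum of $K$ polynomial–phase sequences of a fixed degree $d\ge2$. Counting degrees of freedom gives the wrong answer: more than $K^{\log_23}\approx K^{1.58}$ grid samples are necessary, wherever they are placed. On the other hand, $\exp(C\log^8K)$ samples suffice, with $C$ depending only on $d$. This holds for all complex phase coefficients, with no bound on bandwidth, damping or separation, for grid points drawn at random from a window of length at most $\exp(CK^7)$. For rational phase coefficients with arbitrary denominators, the samples may be consecutive. The upper bounds rest on a higher–order version of the Donoho–Stark uncertainty principle. They concern uniqueness and do not provide a fast algorithm.

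***Index Terms***— Chirps, finite rate of innovation, polynomial phase, special affine Fourier transform, uncertainty principle.

**Table 1:** Grid samples that determine every sum of $K\ge2$ components. Here $q$ is the largest prime power not exceeding $d+1$.

| Components | Necessary | Sufficient |
|---|---|---|
| Degree 1, or one known SAFT [1, 2] | order $K$ | $2K$ consecutive |
| Degree $d\ge2$, rational phases | $>K^{\log_2q}$ | $\exp(C\log^8K)$ consecutive |
| Degree $d\ge2$, complex phases | $>K^{\log_2q}$ | $\exp(C\log^8K)$ random, in a long window |

## 1. INTRODUCTION

Prony showed in 1795 that $2K$ equally spaced values determine a sum of $K$ exponentials. Vetterli, Marziliano and Blu [1] made this the basis of FRI sampling, in which the number of samples follows the degrees of freedom of a signal instead of its bandwidth. Bhandari and Marziliano [3] carried the theory to the fractional Fourier domain. Bhandari and Eldar [2] carried it to the SAFT of Abe and Sheridan [4], and proposed polynomial–phase systems as a further application.

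In [2], all components share one known chirp rate, and demodulation restores Prony's setting. Targets with different accelerations, or scatterers at different depths, have different rates, which no single demodulation removes. This raises two questions:

**Q. 1** Can sums of $K$ chirps be sampled on a grid at a constant multiple of their degrees of freedom?

**Q. 2** If not, how many grid samples suffice when the parameters are unrestricted?

Estimation of multicomponent polynomial–phase signals has a long history. Peleg and Friedlander [5] and Barbarossa, Scaglione and Giannakis [6] use high–order ambiguity functions, where cross–terms cause identifiability problems. Yang and Xi [7] use an atomic norm for small chirp rates, with recovery conditional on a dual certificate. For discrete chirps of prime length, as in [8], incoherence gives uniqueness when $K$ is below a multiple of the square root of that length. Sontag's theorem [9] gives uniqueness from $O(dK)$ *generic real* sampling times, but such times do not lie on the grid of a clock. We know of no earlier bound for unrestricted parameters on a grid.

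The underlying issue is how sparse such a sum can be. By the uncertainty principle of Donoho and Stark [10], a nonzero periodic sum of $K$ sinusoids is nonzero on at least a fraction $1/K$ of the integers. The usual proofs use orthogonality or translation invariance, and chirps have neither. The corresponding question for quadratic phases on $\mathbb F_2^n$ is posed in [11]. Our results concern $\mathbb Z$ and cyclic groups and do not settle that question.

In this paper, we answer Q. 1 negatively and give a quasi–polynomial answer to Q. 2 in every degree (Table 1). The main step is to re–expand a sum of $K$ rational phases as a series whose coefficients are controlled by the energy of the signal, however severely the original terms cancel.

## 2. POLYNOMIAL–PHASE SIGNALS AND THE SAFT

Throughout, $d\ge2$ and $K\ge2$. The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

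### 2.1. Signal Model

Write $e(x)=\exp(\jmath2\pi x)$ for $x\in\mathbb C$. A *phase* is a sequence $u(n)=e(P(n))$, $n\in\mathbb Z$, where $P$ is a complex polynomial with $\deg P\le d$ and $P(0)=0$. The phase is *real* or *rational* if $P$ has real or rational coefficients. Let $\mathcal E_d(K)$ be the set of sequences

$$f(n)=\sum_{k=1}^{K}c_k\,e(P_k(n)),\qquad c_k\in\mathbb C. \tag{1}$$

Consider the SAFT of an impulse at $t_k$, with a parameter matrix $\mathbf\Lambda_k$ whose entry $b$ is nonzero [2]. At $\omega=n\omega_0$ it equals a constant times $e(\alpha_kn^2+\beta_kn)$, where $\alpha_k$ depends on $\mathbf\Lambda_k$ and $\beta_k$ is affine in $t_k$. Thus $K$ impulses seen through $K$ different SAFTs give an element of $\mathcal E_2(K)$. Complex coefficients cover transforms such as the Laplace, Gauss–Weierstrass and Bargmann transforms. Since different parameters can give the same sequence, we ask for the sequence to be determined.

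**Definition 1 (Sampling Set)** *A set $X\subset\mathbb Z$ is a sampling set for $\mathcal E_d(K)$ if any two elements of $\mathcal E_d(K)$ that agree on $X$ agree on $\mathbb Z$.*

For sums of real phases we use the mean $\mathbb Mf=\lim_N\frac1N\sum_{n=1}^Nf(n)$, the inner product $\langle f,g\rangle=\mathbb M(f\bar g)$ and its norm $\|f\|$. For a finite set $Z$ of vectors, $\|f\|_Z$ is the least value of $\sum|a_z|$ over all representations $f=\sum_{z\in Z}a_zz$.

**Lemma 1 (Repeated Values)** *Let $u$ be a phase.*

*(a) If $u$ takes the same value at $d+1$ out of $\ell$ consecutive integers, then $u^V\equiv1$ for some integer $1\le V\le\ell^{d^2}$.*

*(b) If $u^V\equiv1$, then $u$ is rational and $d!\,V$ is a period of $u$.*

*Proof.* Let $u=e(P)$ and let $n_0,\dots,n_d$ be the integers in (a). Then $P(n_i)-P(n_0)\in\mathbb Z$. With $V=\prod_{i<j}|n_i-n_j|$, Lagrange interpolation gives $V(P(n)-P(n_0))\in\mathbb Z$ for all $n$. Subtracting the case $n=0$ proves (a). In (b), $VP$ is integer–valued, so $d!\,VP\in\mathbb Z[n]$. ∎

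### 2.2. Dirac Combs with Few Components

A comb of period $N$ requires $N$ sinusoids. It can require far fewer chirps.

**Proposition 1 (Combs)** *Let $q\le d+1$ be a power of a prime $p$. For every $m\ge1$, the indicator of any residue class modulo $q^m$ is a linear combination of $2^m$ rational phases.*

*Proof.* The polynomial $B(t)=\binom{t-1}{q-1}$ has degree at most $d$. By Lucas' theorem, $B(t)$ is congruent modulo $p$ to $1$ if $q\mid t$ and to $0$ otherwise. By periodicity this holds for all $t\in\mathbb Z$. Hence

$$\boxed{\ \mathbf 1_{\,n\equiv b\ (\mathrm{mod}\ q^m)}=\prod_{i=0}^{m-1}\frac{e\!\left(\frac1pB\!\left(\frac{n-b}{q^i}\right)\right)-1}{e(1/p)-1}.\ } \tag{2}$$

Indeed, if $q^m\mid n-b$, every factor equals $1$. Otherwise, the factor vanishes for the largest $i$ with $q^i\mid n-b$. Expanding the product gives $2^m$ terms of degree at most $d$. ∎

For example, $2^m$ chirps produce a comb of period $3^m$. The product is modeled on the standard representation of the AND function by quadratic phases [11], with successive scales in place of independent variables.

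## 3. A SERIES WITH CONTROLLED COEFFICIENTS

The coefficients in (1) are not bounded in terms of $\|f\|$, because distinct rational phases can be linearly dependent. We therefore expand $f$ in a larger set $Z$ of phases and bound $\|f\|_Z$. The relation between $K$ and $\|f\|_Z$ is analogous to that between stabilizer rank and extent [12]. We first treat denominators that are powers of one prime, and then combine the primes.

### 3.1. One Prime

The first lemma is a form of the classical $p$–adic stationary phase method.

**Lemma 2 (Isolating Class)** *Let $P_1,\dots,P_s\in\mathbb Z[1/p][n]$ have degree at most $d$ and zero constant term. Suppose that $p^{j-1}>ds$ and that no $p^{dj}P_l$ lies in $\mathbb Z[n]$. Then there is a residue class modulo $p^j$ on which every $e(P_l)$ has mean zero.*

*Proof.* Let $|\cdot|_p$ be the absolute value on $\overline{\mathbb Q}_p$, and let $|P|_p$ be the largest absolute value of a coefficient of $P$. The derivatives $P_l'$ have fewer than $p^{j-1}$ roots in total. For each root $\rho$, the integers $n$ with $|n-\rho|_p\le p^{1-j}$ lie in one class modulo $p^{j-1}$. So some integer $n_0$ satisfies $|n_0-\rho|_p>p^{1-j}$ for all roots $\rho$.

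Fix $P=P_l$. Integrating $P'(n_0+p^jt)=P'(n_0)\prod_\rho\big(1+p^jt/(n_0-\rho)\big)$ gives

$$P(n_0+p^jt)-P(n_0)=\lambda\phi(t),\qquad \lambda=p^jP'(n_0),\qquad \phi(t)=t+\sum_{m\ge1}\frac{s_mt^{m+1}}{m+1},$$

where $s_m\in\mathbb Q$ and $|s_m|_p<p^{-m}\le|m+1|_p$. The nonlinear coefficients of $\phi$ thus lie in $p\mathbb Z_p$, so $\phi$ permutes the residues modulo every power of $p$.

Every root satisfies $|n_0-\rho|_p\ge p^{1-j}\max(1,|\rho|_p)$. By Gauss' lemma and the bounds $|P'|_p\ge|P|_p/d$ and $p^{d-1}\ge d$,

$$|\lambda|_p\ge p^{-j}p^{(1-j)(d-1)}|P'|_p\ge p^{-dj}|P|_p>1.$$

On $\mathbb Z[1/p]$, the function $e$ agrees with the standard character $\psi$ of $\mathbb Q_p$, whose kernel is $\mathbb Z_p$. The required mean is therefore $e(P(n_0))\int_{\mathbb Z_p}\psi(\lambda t)\,dt=0$. ∎

**Proposition 2 (One Prime)** *There is a power $Q_p$ of $p$, depending only on $p,K,d$, with $\log Q_p\le C\log K\,\log(pK)$, such that the following holds. Let $e(P_1),\dots,e(P_s)$ be phases with $s\le K$ and $P_k\in\mathbb Z[1/p][n]$. Put*

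$$Z_p=\{e(P_k+W):\ k\le s,\ \ Q_pW\in\mathbb Z[n],\ \deg W\le d,\ W(0)=0\}.$$

*Then $\|f\|_{Z_p}\le Q_p\|f\|$ for every $f=\sum_kc_ke(P_k)$.*

*Proof.* Let $j$ be minimal with $p^{j-1}>dK$, and let $M=p^{dj}$. We show by induction on $h$ that $M^{dh}$ can serve as $Q_p$ when $s<2^h$. The case $h=0$ is trivial, and $h=\lfloor\log_2K\rfloor+1$ gives the proposition.

Call $k$ and $l$ equivalent if $M(P_k-P_l)\in\mathbb Z[n]$. Suppose that $k$ is alone in its equivalence class. Lemma 2, applied to the polynomials $P_l-P_k$ with $l\ne k$, gives a residue class modulo $p^j$ on which $f\,e(-P_k)$ has mean $c_k$. Hence $|c_k|\le p^{j/2}\|f\|$. Put $G=Kp^{j/2}$. The isolated terms have total coefficient size at most $G\|f\|$, so the sum $g$ of the other terms satisfies $\|g\|\le(1+G)\|f\|$.

On a progression $b+M\mathbb Z$, equivalent phases are proportional. So $g_b(t)=g(b+Mt)$ is a combination of at most $s/2$ of the phases $e(P_k(b+Mt)-P_k(b))$. Expand each $g_b$ by induction, with $Q'=M^{d(h-1)}$, and substitute $t=(n-b)/M$ in the resulting polynomials. Multiply by

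$$\mathbf 1_{\,n\equiv b\ (\mathrm{mod}\ M)}=\frac1M\sum_{a=0}^{M-1}e\big(a(n-b)/M\big)$$

and sum over $0\le b<M$. This expands $g$ in phases $e(P_k+W)$ with $Q'M^dW\in\mathbb Z[n]$. The total coefficient size is at most $Q'\sum_b\|g_b\|\le Q'M\|g\|$. Since $3G\le p^{2j}\le M$, the total for $f$ is at most $3GMQ'\|f\|\le M^{dh}\|f\|$. ∎

### 3.2. Products of Incoherent Dictionaries

Applying Proposition 2 to each prime in turn would cost one factor $Q_p$ per prime, which is far too much. The next result reduces the number of factors to $O(\log K)$. Set

$$r=\lceil2\log_2K\rceil,\qquad \varepsilon=2^{-16}r^{-3}. \tag{3}$$

For each $i$ in a finite index set, let $Z_i$ be a finite set of unit vectors in a Hilbert space. We identify $z=(z_i)\in\prod_iZ_i$ with the tensor $\bigotimes_iz_i$, and write $\operatorname{dist}$ for Hamming distance.

**Proposition 3 (Products)** *Suppose that $|\langle a,b\rangle|\le\varepsilon$ for distinct $a,b\in Z_i$. Let $S\subset\prod_iZ_i$ with $1\le|S|\le K$, and let $V_i=\operatorname{span}\{x_i:x\in S\}$. Suppose that $\|v\|_{Z_i}\le Q\|v\|$ on every $V_i$, where $Q\ge1$. Put $A=1+\sum_i|Z_i|$ and $Z'=\{z:\operatorname{dist}(z,S)\le r\}$. Then $|Z'|\le KA^r$ and*

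$$\|f\|_{Z'}\le2K(AKQ)^r\|f\|\qquad\text{for all }f\in\operatorname{span}S.$$

The sets $Z_i$ may be highly overcomplete, so the Gram matrix of $S$ may be singular. We instead cover $S$ by subcubes and show that a weighted sum of the associated projections lifts to a diagonally dominant matrix.

*Proof.* **Step 1: Heavy patterns.** A *pattern* is an element $R\in\prod_i(Z_i\cup\{*\})$. Let $D(R)$ be its set of starred coordinates. A point $z$ *lies in* $R$ if it agrees with $R$ outside $D(R)$. In Hamming distances, $*$ counts as a separate symbol. Define

$$U(R)=\sum_{x\in S}2^{-\operatorname{dist}(R,x)},\qquad \mu_R(x)=\frac{2^{-\operatorname{dist}(R,x)}}{U(R)},\qquad \Phi(R)=\Big(1+\frac1{2r}\Big)^{|D(R)|}U(R).$$

Thus $\mu_R$ is a probability distribution on $S$. Call $R$ *heavy* if $\Phi(R)\ge1$. For a heavy $R$, put $\delta=\operatorname{dist}(R,S)$. Then $|D(R)|\le\delta$ and $1\le K2^{-\delta}2^{\delta/2}$. Consequently,

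$$|D(R)|\le\operatorname{dist}(R,S)\le r,\qquad 1\le\Phi(R)\le2U(R). \tag{4}$$

At most $KA^r$ patterns are within distance $r$ of $S$. This bounds both $|Z'|$ and the number of heavy patterns.

Let $\bar S$ be the set of points lying in a heavy pattern. Every $x\in S$ is itself heavy, so $S\subset\bar S\subset Z'$. List the heavy patterns as $R^{(1)},R^{(2)},\dots$ in order of nonincreasing $\Phi$. For $w\in\bar S$, let $R(w)$ be the first one containing $w$. It maximizes $\Phi$ among all patterns containing $w$.

Let $R=R(w)$ and $i\notin D(R)$. Starring coordinate $i$ halves the terms of $U(R)$ with $x_i=w_i$ and leaves the others unchanged. Since this cannot increase $\Phi$, those terms sum to at least $U(R)/(2r)$. Each term of $U(w)$ is at least the corresponding term of $U(R)$, while $U(w)=\Phi(w)\le\Phi(R)\le2U(R)$. Hence $\mu_w\{x_i=w_i\}\ge1/(4r)$.

Also $U(w)\ge1/2$ by (4), so $\mu_w\{\operatorname{dist}(w,x)>3r\}\le2K2^{-3r}\le1/(8r)$. Therefore

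$$\mu_w\{x:\ x_i=w_i,\ \operatorname{dist}(w,x)\le3r\}\ge\frac1{8r}\qquad\text{for all }i\notin D(R(w)). \tag{5}$$

**Step 2: Counting competitors.** Fix $z\in\bar S$. Call $w\in\bar S\setminus\{z\}$ a *competitor* of $z$ if $R(w)$ has no star on the set $E=\{i:z_i\ne w_i\}$. We claim that

$$\#\{\text{competitors of $z$ at distance }k\}\le(2^{14}r^3)^k. \tag{6}$$

We construct a random walk on patterns, independent of $w$, that reaches each competitor with sufficient probability.

From a pattern $y$, draw $x\sim\mu_y$. A *move* selects a nonempty set $G$ of coordinates where $y$ and $x$ differ, omitting at most $3r$ such coordinates. It then replaces each $y_i$, $i\in G$, by $*$ or by $x_i$. There are at most $2^m\binom{m+3r}{m}\le(8r)^m$ moves with $|G|=m$. Perform each with probability $(16r)^{-m}$, and halt with the remaining probability.

Fix a competitor $w$ with $|E|=k$. Call $y$ *intermediate* if it agrees with $z$ outside $E$ and $y_i\in\{z_i,*,w_i\}$ on $E$. Give these three values the levels $0,1,2$. For $x\in S$, define an intermediate pattern $y^x$ by the following rules for $i\in E$:

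- if $x_i=w_i$, set coordinate $i$ to $w_i$;
- if $x_i\notin\{z_i,w_i\}$ and $y_i=z_i$, set it to $*$;
- otherwise leave it unchanged.

Let $g(x)\ge0$ be the total increase in level, and let $n_0$ be the number of coordinates in $E$ at which $y$ has level $0$. Checking one coordinate at a time gives

$$\operatorname{dist}(w,x)=\operatorname{dist}(y,x)+n_0-g(x).$$

So $\mu_w$ is the normalization of $2^g\mu_y$. Since $g\ge0$, it follows that $\mu_y(x)\ge2^{-g(x)}\mu_w(x)$.

Suppose that $y\ne w$. Choose $i$ with $y_i\ne w_i$, and let $x$ belong to the set in (5). Then $y^x$ agrees with $w$ at $i$. Every unchanged coordinate at which $y$ differs from $x$ is one at which $w$ differs from $x$, and there are at most $3r$ of these. So $y\to y^x$ is a move with $|G|\le g(x)$. The probability of drawing $x$ and making this move is at least $\mu_w(x)(32r)^{-g(x)}$.

Now let $y$ differ from $w$ in at most $\nu$ coordinates, with total level $\rho$ below that of $w$. By (5) and induction on $\nu$, the walk from $y$ reaches $w$ within $\nu$ steps with probability at least $(8r)^{-\nu}(32r)^{-\rho}$. For $y=z$, we have $\nu=k$ and $\rho=2k$, and the bound is $(2^{13}r^3)^{-k}$. A walk visits at most $k$ competitors in $k$ steps. Their number is therefore at most $k(2^{13}r^3)^k$, which proves (6).

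**Step 3: Diagonal dominance.** For a heavy $R$, let $\Pi_R$ be the orthogonal projection that acts as the identity on the starred factors and projects onto $R_i$ on the others. Then

$$\Pi_Rz=\pi(z,R)\,z^R,\qquad \pi(z,R)=\prod_{i\notin D(R)}\langle z_i,R_i\rangle,$$

where $z^R$ is the point of $R$ that agrees with $z$ on $D(R)$. For a small $\eta>0$, give $R=R^{(m)}$ the weight $\tau_R=\eta^m$, and put $T=\sum_R\tau_R\Pi_R$.

Let $\mathbf e_z$ be the standard basis of $\ell^1(\bar S)$. Define

$$\Sigma\mathbf e_z=z,\qquad \mathbf T\mathbf e_z=\sum_R\tau_R\,\pi(z,R)\,\mathbf e_{z^R},$$

so that $\Sigma\mathbf T=T\Sigma$. Split $\mathbf T=\mathbf D+\mathbf N$ into its diagonal and off–diagonal parts. Then $\mathbf D_{ww}=\sum_{R\ni w}\tau_R$.

A pattern contributing to $\mathbf N_{wz}$ contains $w$ and has no star where $z$ and $w$ differ. It satisfies $|\pi(z,R)|\le\varepsilon^{\operatorname{dist}(z,w)}$, so

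$$|\mathbf N_{wz}|/\mathbf D_{ww}\le\varepsilon^{\operatorname{dist}(z,w)}.$$

If $w$ is not a competitor of $z$, every contributing pattern comes after $R(w)$ in the list. In that case the same ratio is at most $\eta/(1-\eta)$. By (3) and (6), every column of $\mathbf D^{-1}\mathbf N$ has $\ell^1$ norm at most

$$\sum_{k\ge1}4^{-k}+\frac{|\bar S|\,\eta}{1-\eta}\le\frac12$$

once $\eta$ is small enough. Thus $\mathbf T$ is invertible and $\|\mathbf T^{-1}\mathbf b\|_1\le2\|\mathbf D^{-1}\mathbf b\|_1$. It follows that $T$ maps the finite–dimensional space $\operatorname{span}\bar S$ onto itself, and so is injective on it.

**Step 4: The expansion.** Let $f\in\operatorname{span}S$. Then $\Pi_Rf$ is the tensor product of the fixed vectors of $R$ with a vector of norm at most $\|f\|$ in $\bigotimes_{i\in D(R)}V_i$. Expand that vector in a product orthonormal basis, which has at most $K^r$ elements, and expand each factor in $Z_i$. We obtain $\mathbf b_R$, supported in $R$, with

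$$\Sigma\mathbf b_R=\Pi_Rf,\qquad\|\mathbf b_R\|_1\le(KQ)^r\|f\|.$$

Put $\mathbf a=\mathbf T^{-1}\sum_R\tau_R\mathbf b_R$. Then $T\Sigma\mathbf a=Tf$, so $\Sigma\mathbf a=f$. Since $\mathbf D_{ww}\ge\tau_R$ for $w$ in $R$, we have $\|\mathbf a\|_1\le2\sum_R\|\mathbf b_R\|_1\le2KA^r(KQ)^r\|f\|$. ∎

### 3.3. All Primes

**Proposition 4 (Controlled Series)** *There is $L=L(d,K)\le\exp(C\log^8K)$ with the following property. For any rational phases $u_1,\dots,u_K$, there are a set $Z$ of at most $L$ rational phases, containing the $u_k$, and an integer $m\ge1$ with $z^m\equiv1$ for all $z\in Z$, such that*

$$\boxed{\ \|f\|_{Z^t}\le L\,\|f\|\qquad\text{for all }f\in\operatorname{span}\{u_1^t,\dots,u_K^t\}\ } \tag{7}$$

*and all integers $t$ coprime to $m$. Here $Z^t=\{z^t:z\in Z\}$.*

*Proof.* By partial fractions, $u_k$ is a finite product of phases $u_{k,p}=e(P_{k,p})$ with $P_{k,p}\in\mathbb Z[1/p][n]$. For sequences with pairwise coprime periods, the mean of the product is the product of the means. We may therefore treat such products as tensor products.

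Let $p>d$, and let $e(P)\not\equiv1$ be a phase with $P\in\mathbb Z[1/p][n]$. Then

$$|\mathbb M\,e(P)|\le d/\sqrt p. \tag{8}$$

To see this, write $P=F/p^a$ with $F\in\mathbb Z[n]$ nonzero modulo $p$. For $a=1$, (8) is Weil's bound [13]. For $a\ge2$, averaging over shifts by multiples of $p^{a-1}$ leaves only those $n$ with $p\mid F'(n)$. These occupy at most $d-1$ classes modulo $p$.

Put $p_0=(d/\varepsilon)^2\le C\log^6K$ and $p_1=\max(p_0,4d^2K^2)$. For $p\le p_1$, let $V_p=\operatorname{span}_k\{u_{k,p}\}$ and take $Z_p$ from Proposition 2. Then $|Z_p|\le KQ_p^d$.

Collect all larger primes into one factor $u_{k,\infty}=\prod_{p>p_1}u_{k,p}$, and let $Z_\infty=\{u_{k,\infty}\}$. By (8), distinct elements of $Z_\infty$ have correlation at most $\min(\varepsilon,1/(2K))$. The eigenvalues of their Gram matrix are thus at least $1/2$, so $\|v\|_{Z_\infty}\le\sqrt{2K}\,\|v\|$ on their span.

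Proposition 3 now applies to the coordinates $p_0<p\le p_1$ and $\infty$, with $S$ given by the corresponding factors of the $u_k$. Take $Q$ to be the largest of $\sqrt{2K}$ and all $Q_p$, $p\le p_1$. Both $\log Q$ and $\log A$ are at most $C\log^2K$.

For the small primes, take a product orthonormal basis $\{v_b\}$ of $\bigotimes_{p\le p_0}V_p$. It has at most $K^{p_0}$ elements, each with an expansion of total coefficient size at most $Q^{p_0}$. Any $f\in\operatorname{span}\{u_k\}$ equals $\sum_bv_bf_b$, with $f_b\in\operatorname{span}S$ and $\|f_b\|\le\|f\|$. For $Z=Z'\cdot\prod_{p\le p_0}Z_p$ we conclude that

$$\|f\|_Z\le(KQ)^{p_0}\,2K(AKQ)^r\,\|f\|,\qquad |Z|\le(KQ^d)^{p_0}KA^r.$$

Both factors are at most $\exp(C\log^8K)$.

Finally, let $m$ be a common multiple of the $Q_p$, $p\le p_1$, and of all denominators of the $P_{k,p}$. For $t$ coprime to $m$, the map $z\mapsto z^t$ is injective on each $Z_i$ and permutes the phases $e(W)$ of Proposition 2. The same construction applied to the $u_k^t$ therefore produces $Z^t$. ∎

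## 4. SAMPLING POLYNOMIAL–PHASE SIGNALS

We use two further published results.

▷ **Unit equations** (Amoroso and Viada [14]). Let $a_1,\dots,a_s\in\mathbb C^*$, and let $\Gamma\subset(\mathbb C^*)^s$ be a group of rank $\rho$. Then $a_1x_1+\dots+a_sx_s=1$ has at most $(8s)^{4s^4(s+\rho+1)}$ solutions in $\Gamma$ with no vanishing nonempty subsum on the left.

▷ **Zero patterns** (Rónyai, Babai and Ganapathy [15]). Take $N$ polynomials of degree at most $D$ in $v$ variables. As the argument varies, there are at most $\binom{ND+v}{v}\le(ND+1)^v$ possibilities for the set of those that vanish.

### 4.1. An Uncertainty Principle

**Theorem 1 (Higher–Order Uncertainty Principle)** *Let $f\in\mathcal E_d(K)$ be nonzero, and let $L\le\exp(C\log^8K)$ be as in Proposition 4.*

*(a) If the phases are real, then $\sup_n|f(n)|\le\sqrt K\,L\,\|f\|$.*

*(b) For arbitrary complex phases, $f$ is nonzero on at least a fraction $1/(4L^2)$ of every interval of at least $N_0$ integers. Here $N_0\le\exp(CK^7)$ depends only on $d$ and $K$.*

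*Proof.* For a nonzero sum $g$ of at most $K$ rational phases, (7) gives $\sup|g|\le L\|g\|$. Since $g$ is periodic, its support has density at least $L^{-2}$.

(a) Group together the phases whose ratios are rational. Each group sums to a real phase times a sequence $g$ as above. Different groups are orthogonal by Weyl's equidistribution theorem, so the claim follows from the Cauchy–Schwarz inequality.

(b) Write $f=\sum c_ku_k$ with all $c_k\ne0$, and put

$$\Theta=(8K)^{4K^4(K+d+1)},\quad \ell=\lceil2^{K+3}d\,\Theta L^2\rceil,\quad H=\ell^{d^2},\quad N_0=d!\,H^K.$$

Then $\log N_0\le CK^7$. Join $k$ and $l$ if $(u_k/u_l)^V\equiv1$ for some $1\le V\le H$. For some connected component $B$ of this graph, the partial sum $f_B$ is nonzero.

Fix $k_0\in B$. Multiplying the exponents $V$ along a spanning tree of $B$, we see from Lemma 1(b) that $f_B/u_{k_0}$ is a sum of rational phases with a period at most $N_0$. Hence $f_B$ is nonzero at $N/(2L^2)$ or more points of any interval $I$ of length $N\ge N_0$.

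Suppose that $f(n)=0$ at one of these points. Partition the terms of $f(n)$ into minimal vanishing subsums. Since $f_B(n)\ne0$, one of them has an index set $J$ that meets both $B$ and its complement. For each such $J$, fix $k\in J\cap B$ and $l\in J\setminus B$.

The tuple $x_i=u_i(n)/u_l(n)$, $i\in J\setminus\{l\}$, solves $\sum_i(-c_i/c_l)x_i=1$ with no vanishing subsum. It lies in a group that does not depend on $n$ and has $d$ generators, one for each monomial $n,\dots,n^d$. So $u_k(n)/u_l(n)$ belongs to a fixed set of at most $\Theta$ values.

Since $k$ and $l$ are not joined, Lemma 1(a) shows that each value occurs at most $d$ times among $\ell$ consecutive integers. The number of $n\in I$ with $f(n)=0\ne f_B(n)$ is therefore at most $2^K\Theta d\cdot2N/\ell\le N/(4L^2)$. ∎

By Proposition 1, the fraction in (b) cannot be improved beyond a constant times $K^{-\log_2q}$, for any prime power $q\le d+1$.

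### 4.2. The Sampling Theorem

We can now answer Q. 1 and Q. 2.

**Theorem 2 (Sampling Sums of Polynomial Phases)** *Let $d\ge2$, and let $q\ge3$ be the largest prime power not exceeding $d+1$. There is a constant $C=C(d)$ such that the following holds for all $K\ge2$, with $M=\lceil\exp(C\log^8K)\rceil$.*

*(a) Every sampling set for $\mathcal E_d(K)$ has more than $K^{\log_2q}$ points. This remains true if only rational phases are allowed.*

*(b) For some $N\le\exp(CK^7)$, a set of $M$ independent uniform points of $\{1,\dots,N\}$ is a sampling set for $\mathcal E_d(K)$ with probability at least $1-2^{-K}$.*

*(c) Two linear combinations of $K$ rational phases that agree at $M$ consecutive integers agree on $\mathbb Z$.*

*Proof of (a).* Let $m=\lfloor\log_2K\rfloor+1$, so that $2^m\le2K$ and $q^m>K^{\log_2q}$. A set $X$ with fewer than $q^m$ points misses a residue class modulo $q^m$. By (2), the indicator of that class is a difference of two combinations of at most $K$ rational phases. These agree on $X$ but not on $\mathbb Z$.

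*Proof of (b).* We use the hitting–set argument of Heintz and Schnorr [16]. Take $L$ and $N=N_0$ from Theorem 1, with $2K$ in place of $K$. It suffices that the random set meet the support of every nonzero $f\in\mathcal E_d(2K)$.

For $1\le n\le N$, the value $f(n)=\sum_kc_k\prod_{j=1}^dz_{k,j}^{\,n^j}$ is a polynomial of degree at most $1+dN^d$ in the $2K(d+1)$ variables $c_k,z_{k,j}$. By the zero–pattern bound, the supports have at most $\exp(CK^8)$ different intersections with $\{1,\dots,N\}$. By Theorem 1(b), each is missed with probability at most $\exp(-M/(4L^2))$. A union bound completes the proof.

*Proof of (c).* We average over Galois conjugates, a device familiar from the study of zeros of recurrence sequences [17]. Let $f$ be a nonzero combination of $2K$ rational phases $u_k$, and take $Z,m,L$ from Proposition 4. Let $Y\ge2$ be an integer to be chosen. Suppose that $f$ vanishes on an interval $I$ with $|I|\ge d!\,Y^{d^2+d+2}$.

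Choose $n_1$ with $f(n_1)\ne0$. The equations $f|_I=0$ and $f(n_1)=1$ form a solvable linear system for the $c_k$ over the field $\mathbb Q(e(1/m))$. We may therefore assume that the $c_k$ lie in that field. For each $t\in(\mathbb Z/m\mathbb Z)^\times$, the automorphism $e(1/m)\mapsto e(t/m)$ gives a nonzero $f_t\in\operatorname{span}\{u_k^t\}$ that vanishes on $I$.

Write $\mathbb M_I$ for the average over $I$, and put $\Delta(w)=|\mathbb M_Iw-\mathbb Mw|$. Expanding $f_t$ by (7) gives

$$\|f_t\|^2=\mathbb M|f_t|^2-\mathbb M_I|f_t|^2\le L^2\|f_t\|^2\sum_{z,z'\in Z}\Delta\big((z\overline{z'})^t\big).$$

Since $f_t$ is periodic, $\|f_t\|>0$. Averaging over $t$, we find a phase $w=z\overline{z'}$ with

$$\mathbb E_t\,\Delta(w^t)\ge L^{-4}. \tag{9}$$

Suppose first that $w$ has order at most $Y^{d^2+d+1}$. Then Lemma 1(b) gives $\Delta(w^t)\le2/Y$ for every $t$.

Suppose instead that its order is larger, and fix $n'$. Among any $Y$ consecutive integers $n$, the root of unity $w(n)/w(n')$ has order at most $Y$ no more than $d$ times. Otherwise some power $w^V$, with $V\le Y^{d+1}$, would take one value at $d+1$ of them. By Lemma 1(a), $w$ would then have order at most $Y^{d^2+d+1}$.

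If $\zeta$ is an $m$th root of unity of order $h>Y$, then $|\mathbb E_t\zeta^t|\le1/\varphi(h)\le\sqrt{2/Y}$, where $\varphi$ is Euler's function. Expanding the square, we obtain

$$\mathbb E_t|\mathbb M_Jw^t|^2\le2d/Y+\sqrt{2/Y}$$

for every interval $J$ of length at least $Y$. This applies to $I$. It also applies to a long interval made of full periods of $w$, for which $\mathbb M_Jw^t=\mathbb Mw^t$.

In both cases $\mathbb E_t\Delta(w^t)\le CY^{-1/4}$. This contradicts (9) when $Y$ is a large enough constant multiple of $L^{16}$. For that choice, $d!\,Y^{d^2+d+2}\le\exp(C\log^8K)$. ∎

**Remark (Relation to the Classical Case)** Identity (2) also holds for $d=1$ and $q=2$, where it is the Fourier series of a comb and attains the Donoho–Stark bound. The setting of [2] reduces to $d=1$ by demodulation, which explains its linear sample count. Theorem 2(a) shows that this count does not survive when the components have different unknown SAFTs. In view of [9], the loss is caused by sampling on a grid. Refining the grid does not remove it, since the model (1) is invariant under rescaling.

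## 5. CONCLUSION

For each fixed degree $d\ge2$, the least number of grid samples that determines every sum of $K$ polynomial–phase sequences lies between $K^{\log_23}$ and $\exp(C\log^8K)$. Sampling at a constant multiple of the rate of innovation is thus impossible in the worst case. Yet a quasi–polynomial number of samples suffices, whatever the bandwidth, damping and separation.

Three questions remain open here. We do not know whether the upper bound can be made polynomial. We have proved that consecutive samples suffice only for rational phases. We also lack an efficient reconstruction method to replace the annihilating filter.

## 6. REFERENCES

[1] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. on Signal Processing*, vol. 50, no. 6, pp. 1417–1428, 2002.

[2] A. Bhandari and Y. C. Eldar, "A Swiss army knife for finite rate of innovation sampling theory," in *Proc. of IEEE ICASSP*, 2016.

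[3] A. Bhandari and P. Marziliano, "Sampling and reconstruction of sparse signals in fractional Fourier domain," *IEEE Signal Processing Letters*, vol. 17, no. 3, pp. 221–224, 2010.

[4] S. Abe and J. T. Sheridan, "Optical operations on wave functions as the abelian subgroups of the special affine Fourier transformation," *Optics Letters*, vol. 19, no. 22, p. 1801, 1994.

[5] S. Peleg and B. Friedlander, "Multicomponent signal analysis using the polynomial-phase transform," *IEEE Trans. on Aerospace and Electronic Systems*, vol. 32, no. 1, pp. 378–387, 1996.

[6] S. Barbarossa, A. Scaglione, and G. B. Giannakis, "Product high-order ambiguity function for multicomponent polynomial-phase signal modeling," *IEEE Trans. on Signal Processing*, vol. 46, no. 3, pp. 691–708, 1998.

[7] D. Yang and F. Xi, "Gridless chirp parameter retrieval via constrained two-dimensional atomic norm minimization," *arXiv:2503.15164*, 2025.

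[8] L. Applebaum, S. D. Howard, S. Searle, and R. Calderbank, "Chirp sensing codes: Deterministic compressed sensing measurements for fast recovery," *Applied and Computational Harmonic Analysis*, vol. 26, no. 2, pp. 283–290, 2009.

[9] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. of Nonlinear Science*, vol. 12, pp. 553–583, 2002.

[10] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. on Applied Mathematics*, vol. 49, no. 3, pp. 906–931, 1989.

[11] Y. Filmus, H. Hatami, S. Heilman, E. Mossel, R. O'Donnell, S. Sachdeva, A. Wan, and K. Wimmer, "Real analysis in computer science: A collection of open problems," Simons Institute, 2014.

[12] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, and M. Howard, "Simulation of quantum circuits by low-rank stabilizer decompositions," *Quantum*, vol. 3, p. 181, 2019.

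[13] A. Weil, "On some exponential sums," *Proc. of the National Academy of Sciences*, vol. 34, no. 5, pp. 204–207, 1948.

[14] F. Amoroso and E. Viada, "Small points on subvarieties of a torus," *Duke Mathematical Journal*, vol. 150, no. 3, pp. 407–442, 2009.

[15] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. of the American Mathematical Society*, vol. 14, no. 3, pp. 717–735, 2001.

[16] J. Heintz and C.-P. Schnorr, "Testing polynomials which are easy to compute," in *Proc. of ACM STOC*, 1980, pp. 262–272.

[17] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Mathematica*, vol. 182, pp. 243–282, 1999.
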